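\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\hn}{\widehat{\mathbf{n}}}
\newcommand{\In}{\mathcal{I}_{\mathbf{n}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\cqfd}{\hfill$\square$\bigskip}

\begin{document}

\begin{center}
{\Large \textbf{A phase transition for dimension reduction in Gaussian single-index spatial regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study a single-index regression whose predictors form a stationary Gaussian field on $\mathbb{Z}^L$, with values in $\R^d$ and separable covariance. When the link is symmetric, inverse means vanish and one turns to second-order methods such as SAVE. We show that the cost of symmetry depends on the dimension of the lattice. Suppose that $L\geq2$, that the region is not too thin, and that the field is a smooth component plus white noise. For every informative link, once the correlation length exceeds a constant depending on the link, a first-order method running in polynomial time detects the index when the number of sites is large compared with $\sqrt d$. It estimates an $s$-sparse direction when this number is large compared with $s\log d$. The situation is different for short-memory time series with positive spectral density, for weakly correlated fields, and for conditional autoregressions with nonnegative weights. There, every symmetric link requires at least of order $d$ sites for detection, and polynomial tests of degree $D$ require at least of order $\min(d,s^2/D)$ sites in the sparse case.

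\bigskip

\noindent\textbf{AMS subject classifications: }62G05, 62G20, 62M30, 60K35.

\noindent\textbf{Key words:} SAVE; SIR; kernel estimator; spatial data; sparsity; phase transition.

\section{Introduction}

\noindent We work with the one-direction case of the regression model of Li \cite{li},
\begin{equation}\label{model}
Y=g(\beta^TX,\varepsilon),
\end{equation}
in which $X$ takes values in $\R^d$, the noise $\varepsilon$ is independent of $X$ and the link $g$ is unknown. The target is the effective dimension reduction (EDR) space, which is the line spanned by $\beta$. Sliced inverse regression (SIR) reads it from $\E(X|Y)$. If $X$ is centered Gaussian and $g$ is even in its first argument, this conditional mean is zero. Sliced average variance estimation (SAVE) was proposed in \cite{cook} to deal with such symmetric links.

For independent observations and large $d$, symmetry is expensive. A linear dependence can be detected from a sample of order $\sqrt d$ \cite{itv}, and when SIR applies, a direction with $s$ nonzero entries can be computed from a sample of order $s\log d$ \cite{lzl}. With a symmetric link, no estimator is correlated with $\beta$ until the sample size is proportional to $d$ \cite{mm}. Standard algorithms for sparse directions then use at least of order $s^2$ observations \cite{clm}, and there is evidence that this is unavoidable \cite{av}. Links that SAVE cannot see are harder still \cite{dplb}.

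For strongly mixing spatial data, kernel SIR was studied by Loubes and Yao \cite{ly}, and kernel SAVE by Affossogbe, Nkiet and Ogouyandjou \cite{ano}. Versions using lags appear in \cite{mcno,mon}. In these works $d$ is fixed, and the division of labour between SIR and SAVE is inherited from the independent case. This leaves open whether symmetry is really an obstacle for spatial data.

We show, for Gaussian predictors with separable covariance, that the answer depends on the dimension $L$ of the lattice. Suppose that $L\geq2$ and that the predictors are white noise plus a smooth component whose correlation length is large but fixed. Then the signs erased by the link can be largely restored from the map of responses, up to one global sign. A first-order method then works at the sample sizes of the linear model, whatever the link (Theorem \ref{th1}). For a short-memory time series with positive spectral density, however large its correlations, symmetric links keep the cost described above (Theorem \ref{th2}). The same is true in every dimension for weak correlations and for conditional autoregressions with nonnegative weights. The lower bounds hold for all procedures, except the sparse one, which concerns polynomial tests.

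The closest earlier results that we know concern phase retrieval with a known link and specially designed measurements. Relative phases are measured and then synchronized in \cite{abfm}, and a structured design avoids the $s^2$ barrier in \cite{ivw}. Here the design is a stationary field that is merely observed, and the link is arbitrary. A different benefit of dependence, for Boolean functions sampled along a random walk, is studied in \cite{cmm}. That noisy relative signs can be synchronized on grids of dimension at least two is known \cite{ammss}, and we adapt the contour argument of \cite{dklp,grsy} to our dependent errors. Carrying the orientation of a normal vector from point to point is familiar in surface reconstruction \cite{hoppe}. Our lower bounds combine the second moment method, as used in \cite{mm,dplb}, with the cluster representation of \cite{sw,bt}.

Section 2 constructs the estimators. Section 3 contains the assumptions and the results, and Section 4 the proofs.

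\section{Kernel estimation of the EDR direction based on spatial data}

\noindent Throughout, $\{X_\bi,\ \bi\in\mathbb{Z}^L\}$ is a centered stationary Gaussian field in $\R^d$ with
\[
\E(X_\bi X_\bj^T)=r(\bi-\bj)\,\Sigma,\qquad r(\bo)=1 .
\]
We normalize $\beta$ by $\beta^T\Sigma\beta=1$ and put $Z_\bi=\beta^TX_\bi$. The responses are $Y_\bi=g(Z_\bi,\varepsilon_\bi)$, where $g$ is real-valued and measurable, and the $\varepsilon_\bi$ are i.i.d.\ and independent of the predictors. We observe $(X_\bi,Y_\bi)$ on $\In=\prod_{k=1}^L\{1,\dots,n_k\}$, where $n_1\geq\dots\geq n_L$. We put $\hn=n_1\cdots n_L$, and $\bn\to\infty$ means $n_L\to\infty$. As $\bn\to\infty$, the dimension $d$ tends to infinity and $\beta,\Sigma$ may vary, while $r$, $g$ and the law of the noise stay fixed. The number of nonzero entries of $\beta$ is $s$. We write $\Vert\cdot\Vert$ for the Euclidean and operator norms, and we set $\sgn0=1$.

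Let $L\geq2$. The construction uses an integer $H\geq2$, which stands for the correlation length in lattice steps, a measurable function $\varphi:\R\to[0,1]$, and a $C^2$ probability density $K$ supported by the unit ball of $\R^L$. Put $b=H^{-1/3}$ and $M=\lceil\log H\rceil$. The gradient of the response map is estimated by
\[
\widehat G(t)=\frac{1}{H^Lb^{L+1}}\sum_{\bi\in\In}(\nabla K)\Big(\frac{t-\bi/H}{b}\Big)\varphi(Y_\bi),\qquad t\in\R^L .
\]
Consider the coarse grid $\mathcal A=\prod_k\{1,\dots,m_k\}$, where $m_k=\lfloor n_k/H\rfloor-1$, and let $T$ be its number of points. An \emph{edge} is a unit segment $e=[a,a']$ with endpoints in $\mathcal A$. With $t_l=a+l(a'-a)/M$, and $\widehat G_1$ denoting the first coordinate of $\widehat G$, we define
\begin{equation}\label{kappa}
\kappa_e=\sgn\Big(\widehat G_1(a)\,\widehat G_1(a')\prod_{l=1}^M\widehat G(t_{l-1})^T\widehat G(t_l)\Big).
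\end{equation}
The idea is as follows. If $Z_\bi$ is a smooth field $V(\bi/H)$ plus white noise, then $\widehat G$ estimates $f'(V)\nabla V$ for some unknown function $f$. Each factor $f'(V(t_l))$ occurs twice in (\ref{kappa}), so its sign cancels. When $L\geq2$, a typical edge contains no zero of $\nabla V$, and $\kappa_e$ then tells whether $\partial_1V$ has the same sign at both ends.

A configuration $\vartheta\in\{-1,1\}^{\mathcal A}$ \emph{satisfies} the edge $e=[a,a']$ if $\vartheta_a\vartheta_{a'}=\kappa_e$. A \emph{layer} is an $m_1\times m_2$ rectangle obtained by fixing the last $L-2$ coordinates in $\mathcal A$. In each layer, we choose signs that satisfy as many of its edges as possible. This is the ground state problem for a planar Ising model without external field, which is solved in polynomial time by matching \cite{barahona}. If $L\geq3$, we then visit the layers along a spanning tree of their adjacency graph. We reverse all signs in the new layer if fewer than half of the edges joining it to its parent are satisfied. The result is denoted by $\widehat\theta=(\widehat\theta_a)_{a\in\mathcal A}$. It depends on the responses only.

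Finally, we treat $\widehat\theta$ as a new response. With $\mathbf e_1=(1,0,\dots,0)$, put
\[
\overline X_a=\frac1H\sum_{l=1}^HX_{Ha+l\mathbf e_1},\qquad
\widehat m_\bn=\frac1T\sum_{a\in\mathcal A}\widehat\theta_a\overline X_a,\qquad
\widehat v_\bn=\frac{\widehat\theta^{\,T}\overline R\,\widehat\theta}{T^2}.
\]
Here $\overline R$ is the covariance matrix of the variables $\overline Z_a=\beta^T\overline X_a$, which is determined by $r$. The quantity $\widehat v_\bn$ is used only for testing. The vector $\widehat m_\bn$ is an inverse regression statistic with two slices. For sparse directions we use the Lasso
\[
\widehat\beta_\bn\in\operatorname*{argmin}_{w\in\R^d}\Big\{\frac1{2T}\sum_{a\in\mathcal A}\big(\widehat\theta_a-w^T\overline X_a\big)^2+\lambda_\bn\Vert w\Vert_1\Big\}.
\]

\section{Assumptions and asymptotic results}

Each theorem uses some of the following assumptions.

\bigskip
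\noindent\textbf{Assumption 3.1.} $\sum_\bj|r(\bj)|<\infty$, and the spectral density $\sum_\bj r(\bj)\cos(\bj^Tx)$ has no zero.

\bigskip
\noindent\textbf{Assumption 3.2.} $r(\bj)=\rho(\bj/H)+\sigma^2\mathbf 1_{\{\bj=\bo\}}$, where $0<\sigma<1$ and $\rho$ is a covariance function of class $C^5$ on $\R^L$ with $\rho(0)=1-\sigma^2$. Moreover, $|\partial^\alpha\rho(t)|\leq C(1+\Vert t\Vert)^{-L-1}$ for $0\leq|\alpha|\leq4$.

\bigskip
\noindent\textbf{Assumption 3.3.} $\E(\varphi(Y_\bo)|Z_\bo)$ is not almost surely constant.

\bigskip
\noindent\textbf{Assumption 3.4.} $L\geq2$ and $n_2\geq(\log n_1)^2$.

\bigskip
\noindent\textbf{Assumption 3.5.} The link is symmetric: for every $z$, the variables $g(z,\varepsilon)$ and $g(-z,\varepsilon)$ have the same law.

\bigskip
\noindent Under Assumption 3.1, Wiener's lemma shows that $r$ has a summable inverse $q$ for convolution.

\bigskip
\noindent\textbf{Assumption 3.6.} At least one of the following conditions holds:
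\begin{itemize}
\item[(a)] $L=1$ and $\sum_jj^4|r(j)|<\infty$;
\item[(b)] $\sum_{\bj\neq\bo}|r(\bj)|\leq c_0$, where $c_0$ is a small universal constant;
\item[(c)] $q$ has finite support and $q(\bj)\leq0$ for $\bj\neq\bo$, that is, the field is a conditional autoregression with nonnegative weights.
\end{itemize}

Assumption 3.2 is the usual geostatistical model with a nugget effect, and it implies Assumption 3.1. It allows the squared exponential covariance, Mat\'ern covariances of smoothness above $5/2$, and smooth covariances with compact support. When $L=1$, these examples satisfy Assumption 3.6(a) for every $H$. The share $1-\sigma^2$ of the smooth component may be arbitrarily small. If $\rho$ has compact support, the data have a finite range of dependence, so they satisfy the strong mixing condition of \cite{ano} with any rate. Unlike \cite{ano}, we take the predictors to be Gaussian rather than bounded.

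Assumption 3.3 puts no restriction on a link that is informative, in the sense that $Y_\bo$ is not independent of $Z_\bo$. Indeed, for some Borel set $F$ the entire function $\omega\mapsto\operatorname{Cov}(\mathbf 1_F(Z_\bo),e^{\omega\arctan Y_\bo})$ is then not identically zero. So $\varphi(y)=e^{\omega(\arctan y-\pi/2)}$ is suitable for all but finitely many $\omega\in(0,1]$.

The \emph{null hypothesis} is that the fields $(X_\bi)$ and $(Y_\bi)$ are independent, each having the law described in Section 2.

\begin{theorem}\label{th1}
Under Assumptions 3.2--3.4, there is an integer $H_0$, depending only on $L,\rho,g,\varphi,K$ and the law of the noise, such that the following holds for every fixed $H\geq H_0$ as $\bn\to\infty$, uniformly in $\beta$.
\begin{itemize}
\item[(i)] Let $\Sigma=I_d$ and $0<\alpha<1$. The test that rejects when $\Vert\widehat m_\bn\Vert^2/\widehat v_\bn$ exceeds the upper $\alpha$-quantile of $\chi^2_d$ has level $\alpha$. Its power tends to $1$ if $\hn/\sqrt d\to\infty$. The test that rejects when $\Vert\widehat m_\bn\Vert_\infty^2/\widehat v_\bn>4\log d$ has level at most $2/d$. Its power tends to $1$ if $\hn/(s\log d)\to\infty$.
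\item[(ii)] Let $\Sigma=I_d$. There is $c>0$ such that, with probability tending to $1$,
\[
\frac{(\beta^T\widehat m_\bn)^2}{\Vert\widehat m_\bn\Vert^2}\geq c\,\frac{\hn}{\hn+d}.
\]
\item[(iii)] Let $\Sigma$ be unknown, with eigenvalues in a fixed compact subset of $(0,\infty)$. Let $\lambda_\bn=C_1\sqrt{(\log d)/\hn}$ with $C_1$ a large enough constant. If $\hn/(s\log d)\to\infty$, then
\[
\min_\pm\bigg\Vert\frac{\widehat\beta_\bn}{\Vert\widehat\beta_\bn\Vert}\pm\frac{\beta}{\Vert\beta\Vert}\bigg\Vert=O_p\bigg(\sqrt{\frac{s\log d}{\hn}}\bigg).
\]
\end{itemize}
\end{theorem}

For a symmetric link, the conditional mean of $X_\bi$ given all the responses is still zero. This does not contradict the theorem: $\beta^T\widehat m_\bn$ stays away from zero, but its sign is a fair coin.

For the lower bounds we take $\Sigma=I_d$ and draw $\beta$ at random. We denote by $P$ the resulting law of the observations, and by $Q$ their law under the null hypothesis. The procedures may use $r$, $g$ and the law of the noise.

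\begin{theorem}\label{th2}
Under Assumptions 3.1, 3.5 and 3.6, the following holds as $\bn\to\infty$.
\begin{itemize}
\item[(i)] If $\beta$ is uniform on the unit sphere and $\hn/d\to0$, the total variation distance between $P$ and $Q$ tends to $0$.
\item[(ii)] There is $c>0$ such that, if $\beta$ is uniform on the unit sphere and $\hn\leq cd$, every estimator $\widetilde\beta$ of norm $1$ satisfies $\E(\beta^T\widetilde\beta)^2\to0$.
\item[(iii)] Let $\beta$ be uniform among the vectors with $s$ entries equal to $\pm s^{-1/2}$ and the others equal to $0$. Let $1\leq D\leq\hn$ and $\hn=o(\min(d,s^2/D))$. Let $F$ be a polynomial of degree at most $D$ in the predictors, whose coefficients are arbitrary functions of all the responses. If $F$ is square integrable under $P$ and $Q$, then, uniformly in $F$,
\[
|\E_PF-\E_QF|\leq o(1)\Big(\sqrt{\operatorname{Var}_PF}+\sqrt{\operatorname{Var}_QF}\Big).
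\]
\end{itemize}
\end{theorem}

Part (iii), with $D$ a power of $\log d$, is the customary evidence of computational hardness \cite{fp}. It is not a lower bound for all polynomial-time algorithms. The last result shows that the order $\sqrt d$ in Theorem \ref{th1} is optimal for every link.

\begin{theorem}\label{th3}
Under Assumption 3.1, if $\beta$ is uniform on the unit sphere and $\hn/\sqrt d\to0$, the total variation distance between $P$ and $Q$ tends to $0$.
\end{theorem}

For example, take any informative symmetric link, and a squared exponential covariance with nugget and with $H$ large. The detection boundary is then $\hn\asymp\sqrt d$ on a square, whereas at least of order $d$ sites are needed on a single row of the same field. We do not compute $H_0$, and we do not claim that there is a single critical value of $H$.

\section{Proofs}

The letters $c$ and $C$ denote positive constants that do not depend on $\bn$, $d$ or $\beta$.

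\subsection{Preliminary results}

The field $W_\bi=X_\bi-Z_\bi\Sigma\beta$ is uncorrelated with $(Z_\bi)$, hence independent of it. Its covariance is $r(\bi-\bj)(\Sigma-\Sigma\beta\beta^T\Sigma)$. Under Assumption 3.2 we may therefore suppose that
\[
Z_\bi=V(\bi/H)+\sigma\eta_\bi .
\]
Here $V$ is a centered Gaussian field on $\R^L$ with covariance $\rho$, the $\eta_\bi$ are i.i.d.\ standard normal, and $V,\eta,\varepsilon,W$ are independent. Since $\rho$ is $C^5$, we can take $V$ with $C^2$ paths. Put
\[
\theta_a=\sgn\partial_1V(a),\qquad f(v)=\E\,\varphi\big(g(v+\sigma\eta_\bo,\varepsilon_\bo)\big).
\]
The function $f$ is the convolution of a bounded function with a normal density, so it is real analytic. It is not constant, by Assumption 3.3 and the completeness of the normal location family. We call an edge $e=[a,a']$ \emph{wrong} if $\kappa_e\neq\theta_a\theta_{a'}$.

\begin{lemma}\label{local}
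Let $L\geq2$. Under Assumptions 3.2 and 3.3, for every $p>0$ there is $H_1$ such that, for all $H\geq H_1$, all $\bn$ and all sets $S$ of edges,
\[
\PP(\text{every edge of $S$ is wrong})\leq p^{|S|}.
\]
\end{lemma}

\noindent\textit{Proof.} We shall choose $u\geq1$ large, then $\delta\in(0,1)$ small, then $H$ large. In this proof $c$ and $C$ depend only on $L,\rho,K$, while $c_u$ and $C_u$ may also depend on $u$ and $f$.

Let $\Vert V\Vert_e$ be the supremum of $|\partial^\alpha V(t)|$ over $|\alpha|\leq2$ and over $t$ within distance $1$ of $e$. Let $\mathcal N_e$ be a $\delta$-net of $e$ with at most $2/\delta$ points. Put
\[
B_H=\{v\in[-u,u]:\ |f'(v)|\leq H^{-1/8}\}.
\]
The function $f'$ has finitely many zeros in $[-u,u]$, each of finite order. So $B_H$ has Lebesgue measure at most $C_uH^{-c_u}$. Consider the events
\begin{align*}
E_1(e)&=\{\Vert V\Vert_e>u\},\\
E_2(e)&=\{\Vert\nabla V(t)\Vert<2Lu\delta\text{ for some }t\in\mathcal N_e\},\\
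E_3(e)&=\{|\partial_1V|<\delta\text{ at an endpoint of }e\},\\
E_4(e)&=\{V(t_l)\in B_H\text{ for some }0\leq l\leq M\},\\
E_5(e)&=\{\Vert\widehat G(t_l)-\E(\widehat G(t_l)|V)\Vert>H^{-1/4}\text{ for some }0\leq l\leq M\}.
\end{align*}

\noindent$\bullet$ If $H$ is large and none of these events occurs, then $e$ is not wrong.

\medskip
\noindent For $t\in e$, $\E(\widehat G(t)|V)$ is a Riemann sum of mesh $1/H$ for
\[
b^{-L-1}\int(\nabla K)\Big(\frac{t-x}b\Big)f(V(x))\,dx=\int K(x)\,\nabla(f\circ V)(t-bx)\,dx .
\]
The integrand on the left, including the factor $b^{-L-1}$, has Lipschitz constant at most $C_ub^{-L-2}$ and is supported by a ball of radius $b\geq1/H$. Hence
\[
\big\Vert\E(\widehat G(t)|V)-f'(V(t))\nabla V(t)\big\Vert\leq C_u\big(H^{-1}b^{-2}+b\big)=2C_uH^{-1/3}.
\]
The vectors $w_l=\widehat G(t_l)/f'(V(t_l))$ therefore satisfy $\Vert w_l-\nabla V(t_l)\Vert\leq C_uH^{-1/8}$. On $e$, the Hessian of $V$ has norm at most $Lu$. So $\Vert\nabla V\Vert\geq\delta$ on $e$, and $\Vert\nabla V(t_l)-\nabla V(t_{l-1})\Vert\leq Lu/M$. For $H$ large we obtain $\Vert w_l-w_{l-1}\Vert<\delta/2\leq\Vert w_l\Vert$, and thus $w_{l-1}^Tw_l>0$. Also, the first coordinates of $w_0$ and $w_M$ have signs $\theta_a$ and $\theta_{a'}$. Since each $f'(V(t_l))$ occurs twice in (\ref{kappa}), we get $\kappa_e=\theta_a\theta_{a'}$.

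\medskip
\noindent$\bullet$ Control on well separated edges.

\medskip
\noindent The covariance matrix of $(V(t),\nabla V(t))$ is invertible. Indeed, $V(t)$ is uncorrelated with $\nabla V(t)$, and a directional derivative of variance zero would make $\rho$ constant along a line through the origin. By the decay of the derivatives of $\rho$ and block diagonal dominance, there is $\ell_0\geq3$ with the following property. For any points $x_1,\dots,x_k$ at mutual distances at least $\ell_0$, the covariance matrix of $(V(x_i),\nabla V(x_i))_{i\leq k}$ is at least $cI$. Every subvector then has a density bounded by $C^k$.

Take $k$ edges at mutual distances at least $\ell_0$, and let $P_j$ be the probability that $E_j(e)$ occurs for all of them. The sum $\sum_e\Vert V\Vert_e$ has mean at most $Ck$. It is the supremum of the centered Gaussian variables $\sum_e\pm\partial^{\alpha_e}V(x_e)$, with $x_e$ within distance $1$ of $e$. Their variances are at most $Ck$ by Assumption 3.2. For $u>C$, Borell's concentration inequality gives
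\[
P_1\leq\exp\big(-c(u-C)^2k\big).
\]
A union bound over the choice of one point in each edge, together with the density bound, gives
\[
P_2\leq(Cu^L\delta^{L-1})^k,\qquad P_3\leq(C\delta)^k,\qquad P_4\leq\big(C_u(M+1)H^{-c_u}\big)^k .
\]
Given $V$, the variables $\varphi(Y_\bi)$ are independent, and our $k$ edges use disjoint sets of sites. The squared weights in $\widehat G(t)$ sum to at most $CH^{-L}b^{-L-2}\leq CH^{-2/3}$. By Hoeffding's inequality,
\[
P_5\leq\big(2L(M+1)\exp(-cH^{1/6})\big)^k .
\]
Since $L\geq2$, for any $p_1>0$ we can choose $u$, $\delta$ and $H_1$, in this order, so that $P_j\leq p_1^k$ for all $j$, all $k$ and all $H\geq H_1$.

\medskip
\noindent$\bullet$ Conclusion.

\medskip
\noindent A nonempty set $S$ contains an $\ell_0$-separated subset $S'$ with $|S'|\geq|S|/C$. If all edges of $S'$ are wrong, one of the five events occurs on $k=\lceil|S'|/5\rceil$ of them. This has probability at most $5\cdot2^{|S'|}p_1^k\leq(160p_1)^k$, which is at most $p^{|S|}$ if $p_1$ is small enough.\cqfd

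\begin{lemma}\label{sync}
Let $0<\gamma<1/16$, and let $p$ satisfy $48e\sqrt p\leq2^{-L-1}\gamma$. Suppose that Assumption 3.4 and the bound of Lemma \ref{local} hold. Then, with probability tending to $1$, $\widehat\theta$ differs from one of $\theta$ and $-\theta$ at no more than $2\gamma T$ points.
\end{lemma}

\noindent\textit{Proof.} Consider one layer, with $T_2=m_1m_2$ points. The edges across which $\widehat\theta\theta$ changes sign form a cut. Like every cut, it is a disjoint union of minimal cuts. Let $N_k$ be the number of those having $k$ edges. An edge of the cut is satisfied by $\widehat\theta$ exactly when it is wrong. Reversing $\widehat\theta$ on one side of a minimal cut cannot increase the number of satisfied edges. So at least half of the edges of each of these minimal cuts are wrong.

A minimal cut is a cycle of the planar dual, and this cycle visits the outer face at most once. Hence there are at most $4T_23^k$ minimal cuts with $k$ edges. It follows that
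\[
\PP(N_k\geq j)\leq\frac{(4T_23^k)^j}{j!}\,(2^kp^{k/2})^j\leq\bigg(\frac{4eT_2(6\sqrt p)^k}{j}\bigg)^j .
\]
For $j=\lceil\gamma T_22^{-k}\rceil$, the right side is at most $2^{-(L+1)kj}$. This is at most $2^{-k}(\gamma T_2)^{-L}$, because $2^{kj}\geq j2^k\geq\gamma T_2$. There are at most $T_2^{L-2}$ layers. Thus, with probability tending to $1$, we have $N_k<\gamma T_22^{-k}$ for every $k$ and in every layer.

On this event, each of our minimal cuts has $k<\log_2T_2$ edges. By Assumption 3.4, $k<m_2$ for large $\bn$. Then some row and some column contain no edge of this minimal cut, and all such rows and columns lie on the same side of it. The other side lies in the intersection of the remaining rows and columns, so it has at most $k^2/4$ points. Outside the union of these small sides, $\widehat\theta\theta$ is constant on the layer. The union has at most $\gamma T_2\sum_k2^{-k}k^2/4\leq2\gamma T_2$ points.

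Finally, the probability that at least a quarter of the edges between two adjacent layers are wrong is at most $(2p^{1/4})^{T_2}\leq2^{-T_2}$. With probability tending to $1$, this happens for no pair of layers. Since $4\gamma+1/4<1/2$, every majority vote then gives the new layer the same orientation as its parent.\cqfd

The next three lemmas serve for the lower bounds.

\begin{lemma}\label{clusters}
Under Assumptions 3.1 and 3.6, the field $Z$ can be coupled with a random partition of $\mathbb Z^L$ into finite clusters $\cC$, with the following properties.
\begin{itemize}
\item[(i)] Let $Z^\zeta$ be obtained by multiplying $Z$ on each cluster by an independent fair sign $\zeta_\cC$. Then $Z^\zeta$ and $Z$ have the same law on $\In$.
\item[(ii)] Put $w_\cC=\sum_{\bi\in\cC\cap\In}Z_\bi^2$. There is $C$ such that $\PP(\sum_\cC w_\cC^2\leq C\hn)\to1$.
\end{itemize}
\end{lemma}

\noindent\textit{Proof.} For $\bi\neq\bj$, put $J_{\bi\bj}=-q(\bi-\bj)Z_\bi Z_\bj$. Given $Z$, we open the bonds $\{\bi,\bj\}$ independently, with probabilities $1-\exp(-2\max(J_{\bi\bj},0))$. The clusters are the connected components. We write $\bi\leftrightarrow\bj$ if $\bi$ and $\bj$ are in the same cluster.

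Let $F$ be a finite set of sites. The variables $(q*Z)_\bi$, $\bi\in F$, are independent of the field outside $F$ and have covariances $q(\bi-\bj)$. So the conditional density of $(Z_\bi)_{\bi\in F}$ given the field outside $F$ is proportional to
\[
\exp\Big(-\frac{q(\bo)}2\sum_{\bi\in F}Z_\bi^2+\sum_{\{\bi,\bj\}\cap F\neq\emptyset}J_{\bi\bj}\Big),
\]
where the series converges absolutely almost surely. In the joint law of the field and the bonds, a closed bond thus has weight $e^{-|J_{\bi\bj}|}$, and an open bond has weight $e^{J_{\bi\bj}}-e^{-|J_{\bi\bj}|}$. Hence, on the event that no open bond leaves $F$, this joint law is invariant under reversing the sign of $Z$ on $F$. If all clusters are finite, we obtain (i) by summing over the countably many possible families of clusters that meet $\In$.

It remains to prove that
\begin{equation}\label{susc}
\sum_\bj\E\big[(1+Z_\bo^2)(1+Z_\bj^2)\mathbf 1_{\{\bo\leftrightarrow\bj\}}\big]<\infty .
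\end{equation}
Indeed, (\ref{susc}) implies that the clusters are finite. It also implies (ii), by the ergodic theorem and the inequality $\sum_\cC w_\cC^2\leq\sum_{\bi\in\In}Z_\bi^2\sum_{\bj\leftrightarrow\bi}Z_\bj^2$. Ergodicity holds because $Z$ is Gaussian with covariances tending to zero, and the bonds are built from $Z$ and independent i.i.d.\ uniform variables. By H\"older's inequality, (\ref{susc}) holds in particular if $\sum_\bj\PP(\bo\leftrightarrow\bj)^{3/4}<\infty$.

\medskip
\noindent$\bullet$ Case (a). The reciprocal of the spectral density is $C^4$, so $|q(v)|\leq C(1+|v|)^{-4}$. For large $j$, put $k=\lfloor j^{1/7}\rfloor$ and $\ell=\lfloor j/(2k)\rfloor$. Take disjoint intervals $I_1,\dots,I_k$ in $\{1,\dots,j\}$, each of $2\ell$ consecutive integers, with midpoints $x_1,\dots,x_k$. If $0\leftrightarrow j$, an open bond passes over each $x_l$. The probability that, for some $l$, an open bond not contained in $I_l$ passes over $x_l$ is at most
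\[
2k\sum_{v>\ell}v|q(v)|\leq Ck\ell^{-2}\leq Cj^{-3/2}.
\]
Given $Z$, the events that no open bond contained in $I_l$ passes over $x_l$ are independent. Their probabilities are at least $e^{-U_l}$, where
\[
U_l=C\sum_{i\in I_l}(1+|i-x_l|)^{-3}Z_i^2 .
\]
The quadratic form $U=\sum_lU_l$ has bounded coefficients whose sum is at most $Ck$, and the spectral density is bounded. Hence $\E e^{cU}\leq e^{Ck}$ for small $c$, and $\PP(U>C'k)\leq e^{-k}$ for some constant $C'$. If $U\leq C'k$, Jensen's inequality gives
\[
\prod_l(1-e^{-U_l})\leq\exp\Big(-\sum_le^{-U_l}\Big)\leq\exp(-ke^{-C'}).
\]
Altogether $\PP(0\leftrightarrow j)\leq C|j|^{-3/2}$, which is enough.

\medskip
\noindent$\bullet$ Case (b). Let $c_0\leq1/2$. The Neumann series gives $\sum_{\bj\neq\bo}|q(\bj)|\leq2c_0$, and all covariance matrices of $Z$ are at most $2I$. A bond is open with conditional probability at most $2|J_{\bi\bj}|$. A self-avoiding path $\bo=\bi_0,\dots,\bi_k$ therefore contributes to (\ref{susc}) at most
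\[
\prod_{l=1}^k2|q(\bi_l-\bi_{l-1})|\ \ \E\prod_{l=0}^k(1+Z_{\bi_l}^2)^2 .
\]
Since $(1+z^2)^2\leq Ce^{z^2/8}$, the expectation is at most $C_*^{k+1}$, with $C_*$ universal. The sum over all paths is at most $\sum_kC_*^{k+1}(4c_0)^k$, which is finite if $c_0<1/(4C_*)$.

\medskip
\noindent$\bullet$ Case (c). We use an identity known for Gaussian free fields \cite{lw}. Perform the same construction for the Gaussian vector on a finite box with precision matrix $(q(\bi-\bj))$. An open bond now joins values of the same sign. By the invariance under reversal of clusters, the probability that $\bo\leftrightarrow\bj$ equals
\[
\E\sgn(Z_\bo Z_\bj)=\frac2\pi\arcsin\operatorname{Corr}(Z_\bo,Z_\bj).
\]
As the box increases to $\mathbb Z^L$, the covariances converge to $r$, since convolution by $q$ is a bounded positive operator with bounded inverse. The conditional probability of a connection inside a fixed finite set is a bounded continuous function of finitely many coordinates. Letting first the box and then this set increase, we get $\PP(\bo\leftrightarrow\bj)\leq|r(\bj)|$. This decays exponentially, because the spectral density is analytic.\cqfd

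\begin{lemma}\label{chaos}
Let $\Pi$ be a symmetric matrix with $\Vert\Pi\Vert\leq B$, let $w_k\geq0$, and let $\zeta_k,\zeta_k'$ be independent fair signs. Put $\Gamma=\sum_{k,l}\zeta_k\zeta_l'\sqrt{w_kw_l}\,\Pi_{kl}$ and $S=\sum_kw_k^2$. Then $\E e^{x\Gamma}\leq\exp(13x^2B^2S)$ for every real $x$.
\end{lemma}

\noindent\textit{Proof.} By symmetry, let $x>0$. Call $k$ small if $6xBw_k\leq1$, and large otherwise. The sum $w$ of the large $w_k$ is at most $6xBS$. We split $\Gamma$ into four parts according to the types of $k$ and $l$.

The part with both indices large is at most $Bw$. Given the signs of the large indices, each of the two mixed parts $\Gamma_1$ is a linear form in independent signs, with squared coefficients summing to at most $B^2w/(6xB)$. Since $\cosh y\leq e^{y^2/2}$, we get $\E e^{3x\Gamma_1}\leq e^{xBw}$.

The part $\Gamma_0$ with both indices small has a matrix $N$ such that $\Vert3xN\Vert\leq1/2$ and $\operatorname{tr}N^2\leq\sum_{k,l}w_k^2\Pi_{kl}^2\leq B^2S$. The same inequality for $\cosh$ allows us to replace both families of signs by standard normal variables. So
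\[
\E e^{3x\Gamma_0}\leq\det(I-9x^2N^2)^{-1/2}\leq\exp(9x^2B^2S).
\]
H\"older's inequality gives $\log\E e^{x\Gamma}\leq\frac53xBw+3x^2B^2S\leq13x^2B^2S$.\cqfd

We denote by $h_\nu$ the orthonormal Hermite polynomials, indexed by multi-indices $\nu$.

\begin{lemma}\label{hermite}
Let $\xi$ be a random vector in $\R^n$ with finitely many values, $\beta$ a random unit vector in $\R^d$ with symmetric law, and $\Xi$ an $n\times d$ matrix with i.i.d.\ standard normal entries, all three being independent. Put
\[
\mathcal X=\xi\beta^T+\Xi(I_d-\beta\beta^T),\qquad\pi_m=\sum_{|\nu|=m}\big(\E h_\nu(\xi)\big)^2,\qquad\tau=\beta^T\beta',
\]
where $\beta'$ is an independent copy of $\beta$. For every polynomial $F$ of degree at most $D$,
\begin{equation}\label{h1}
|\E F(\mathcal X)-\E F(\Xi)|^2\leq\E[F(\Xi)^2]\sum_{m=1}^D\pi_m\E\tau^m .
\end{equation}
With $D=\infty$, this holds for every bounded measurable $F$. Moreover, every measurable map $\widetilde\beta$ with values in the unit sphere satisfies
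\begin{equation}\label{h2}
\Big(\E\big(\beta^T\widetilde\beta(\mathcal X)\big)^2\Big)^2\leq\sum_{m\geq0}\pi_m\E\tau^{m+2}.
\end{equation}
\end{lemma}

\noindent\textit{Proof.} Given $(\xi,\beta)$, the rows $x_i$ of $\mathcal X$ are independent, and
\[
\E\big(e^{y^Tx_i-\Vert y\Vert^2/2}\,\big|\,\xi,\beta\big)=e^{\xi_i\,y^T\beta-(y^T\beta)^2/2}.
\]
Comparing coefficients in $y$ gives $\E(h_\alpha(x_i)|\xi,\beta)=\sqrt{|\alpha|!/\alpha!}\ \beta^\alpha h_{|\alpha|}(\xi_i)$. We multiply over the rows and use the multinomial theorem. With $\Vert\cdot\Vert_{\rm F}$ denoting the Frobenius norm, this yields
\[
\sum_{|\alpha|=m}\big(\E h_\alpha(\mathcal X)\big)^2=\pi_m\E\tau^m,\qquad
\sum_{|\alpha|=m}\big\Vert\E\,\beta\beta^Th_\alpha(\mathcal X)\big\Vert_{\rm F}^2=\pi_m\E\tau^{m+2}.
\]
Expanding $F$ in the basis $(h_\alpha)$ and applying the Cauchy--Schwarz inequality, we obtain (\ref{h1}). In the same way, a matrix-valued polynomial $F$ satisfies
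\[
\big(\E\,\beta^TF(\mathcal X)\beta\big)^2\leq\E\Vert F(\Xi)\Vert_{\rm F}^2\sum_{m\geq0}\pi_m\E\tau^{m+2}.
\]
The sum of the laws of $\mathcal X$ and $\Xi$ has exponential moments, so polynomials are dense in its $L^2$ space. Both inequalities therefore extend to bounded measurable $F$. The choice $F=\widetilde\beta\widetilde\beta^T$ gives (\ref{h2}).\cqfd

\subsection{Proof of Theorem 3.1}

\noindent$\bullet$ Control on $A_\bn=T^{-1}\sum_a\widehat\theta_a\overline Z_a$.

\medskip
\noindent We have $\operatorname{Cov}(\partial_1V(0),V(t))=-\partial_1\rho(t)$. Put $c_\rho=\sqrt{2/\pi}\,(-\partial_1^2\rho(0))^{-1/2}$. Gaussian regression gives
\[
\mu_H:=\E(\theta_a\overline Z_a)=-\frac{c_\rho}H\sum_{l=1}^H\partial_1\rho(l\mathbf e_1/H).
\]
As $H\to\infty$, this converges to $\mu=c_\rho(\rho(0)-\rho(\mathbf e_1))$. The limit is positive, for otherwise $\rho$ would be periodic.

Choose $\gamma<1/16$ with $2\sqrt{2\gamma}\leq\mu/4$, and then $p$ as in Lemma \ref{sync}. Choose $H_0$ so that, for $H\geq H_0$, Lemma \ref{local} applies and $\mu_H>3\mu/4$. From now on $H\geq H_0$ is fixed, and constants may depend on it. In particular $T\asymp\hn$. The eigenvalues of $\overline R$ lie in an interval $[c,C]$, since the $\overline Z_a$ are averages over disjoint sets of $H$ sites and the spectral density is bounded above and away from zero.

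By the ergodic theorem, $T^{-1}\sum_a\theta_a\overline Z_a\to\mu_H$ and $T^{-1}\Vert\overline Z\Vert^2\to\E\overline Z_a^2\leq1$ in probability. On the event of Lemma \ref{sync}, the Cauchy--Schwarz inequality gives
\[
|A_\bn|\geq\Big|\frac1T\sum_a\theta_a\overline Z_a\Big|-2\sqrt{2\gamma}\,\frac{\Vert\overline Z\Vert}{\sqrt T}.
\]
Therefore
\begin{equation}\label{signal}
\PP\big(|A_\bn|\geq\mu/2,\ \Vert\overline Z\Vert^2\leq2T\big)\to1 .
\end{equation}
This probability does not depend on $d$, $\beta$ or $\Sigma$.

\medskip
\noindent$\bullet$ Proof of (i) and (ii).

\medskip
\noindent Under the null hypothesis, $\widehat m_\bn/\sqrt{\widehat v_\bn}$ is standard normal given the responses. This gives both levels. Under the model, $\widehat\theta$ and $Z$ are independent of $W$, so
\[
\widehat m_\bn=A_\bn\beta+\sqrt{\widehat v_\bn}\,N ,
\]
where $N$ is standard normal on $\beta^\perp$ and independent of $(A_\bn,\widehat v_\bn)$. Since $\widehat v_\bn\leq C/T$, (\ref{signal}) shows that $A_\bn^2/\widehat v_\bn\geq c\hn$ with probability tending to $1$. Moreover,
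\[
\Vert\widehat m_\bn\Vert^2/\widehat v_\bn=A_\bn^2/\widehat v_\bn+d+O_p(\sqrt d),
\]
and the upper $\alpha$-quantile of $\chi^2_d$ is $d+O(\sqrt d)$. This proves the claim about the first test. As $\beta^T\widehat m_\bn=A_\bn$, it also proves (ii). The claim about the second test follows from $A_\bn^2\leq s\Vert\widehat m_\bn\Vert_\infty^2$.

\medskip
\noindent$\bullet$ Proof of (iii).

\medskip
\noindent Let $\overline X=\overline Z(\Sigma\beta)^T+\overline W$ be the $T\times d$ matrix with rows $\overline X_a^T$. Put $\beta^*=TA_\bn\Vert\overline Z\Vert^{-2}\beta$. By (\ref{signal}), $\Vert\beta^*\Vert\geq c$ with probability tending to $1$.

The residual $y=\widehat\theta-\overline X\beta^*$ is the projection of $\widehat\theta$ orthogonally to $\overline Z$. So $\Vert y\Vert^2\leq T$, $y$ is independent of $\overline W$, and $\overline X^Ty=\overline W^Ty$. Given $y$, each coordinate of this vector is centered normal with variance at most $CT$. If $C_1$ is large enough, then $\Vert\overline X^Ty\Vert_\infty\leq T\lambda_\bn/2$ with probability at least $1-2/d$.

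Let $\Delta=\widehat\beta_\bn-\beta^*$, and let $J$ be the support of $\beta$. Comparing the Lasso criterion at $\widehat\beta_\bn$ and at $\beta^*$ gives, on the last event,
\[
T^{-1}\Vert\overline X\Delta\Vert^2\leq\lambda_\bn\big(3\Vert\Delta_J\Vert_1-\Vert\Delta_{J^c}\Vert_1\big).
\]
Hence $\Vert\Delta\Vert_1\leq4\sqrt s\Vert\Delta\Vert$ and $T^{-1}\Vert\overline X\Delta\Vert^2\leq3\lambda_\bn\sqrt s\Vert\Delta\Vert$.

The matrix $X'=\overline R^{-1/2}\overline X$ has i.i.d.\ $N(0,\Sigma)$ rows. By Theorem 1 of \cite{rwy}, with probability at least $1-Ce^{-cT}$, every $w\in\R^d$ satisfies
\[
\frac{\Vert X'w\Vert}{\sqrt T}\geq\frac14\Vert\Sigma^{1/2}w\Vert-9\sqrt{\max_j\Sigma_{jj}}\,\sqrt{\frac{\log d}T}\,\Vert w\Vert_1 .
\]
Since $\overline R\geq cI$ and $s\log d=o(T)$, we get $T^{-1}\Vert\overline X\Delta\Vert^2\geq c\Vert\Delta\Vert^2$. Thus $\Vert\Delta\Vert\leq C\lambda_\bn\sqrt s$. The unit vectors along $\widehat\beta_\bn$ and $\beta^*$ are at distance at most $2\Vert\Delta\Vert/\Vert\beta^*\Vert$, which proves (iii).\cqfd

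\subsection{Proof of Theorem 3.2}

Write $n=\hn$, and let $R$ be the covariance matrix of $(Z_\bi)_{\bi\in\In}$. By Assumption 3.1, $\Vert R^{-1}\Vert\leq B$ for a constant $B$. We multiply the $n\times d$ matrix of predictors on the left by $R^{-1/2}$. This loses no information and preserves the degree of polynomials.

Let $\mathcal G$ be the $\sigma$-field generated by $Z$, the responses and the clusters of Lemma \ref{clusters}. By Assumption 3.5, the conditional law of the responses depends only on $(|Z_\bi|)$. Lemma \ref{clusters}(i) then shows that $(Z^\zeta,Y)$ and $(Z,Y)$ have the same law on $\In$. So we can represent the observations as $(\Xi,Y)$ under $Q$, and as $(\mathcal X,Y)$ under $P$, where
\[
\mathcal X=\xi\beta^T+\Xi(I_d-\beta\beta^T),\qquad\xi=R^{-1/2}(Z^\zeta_\bi)_{\bi\in\In}.
\]
We apply Lemma \ref{hermite} conditionally on $\mathcal G$, so that $\xi$ is random through the signs $\zeta_\cC$ only. Let $\Omega_\bn\in\mathcal G$ be the event in Lemma \ref{clusters}(ii).

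\medskip
\noindent$\bullet$ Control on $\Phi(t)=\sum_m\pi_mt^m$.

\medskip
\noindent The $\pi_m$ are nonnegative, they vanish for odd $m$, and $\pi_0=1$. Let $\xi'$ be built from an independent family of signs. For $|t|<1$, Mehler's formula reads
\[
\Phi(t)=(1-t^2)^{-n/2}\,\E\bigg[\exp\bigg(\frac{t\,\xi^T\xi'-t^2(\Vert\xi\Vert^2+\Vert\xi'\Vert^2)/2}{1-t^2}\bigg)\bigg|\,\mathcal G\bigg].
\]
The restrictions of $Z$ to the sets $\cC\cap\In$ are orthogonal vectors with squared norms $w_\cC$. Hence $\xi^T\xi'$ has the form considered in Lemma \ref{chaos}. On $\Omega_\bn$ and for $|t|\leq1/2$, the conditional expectation is therefore at most $e^{Cnt^2}$. For $1/2<|t|<1$, the exponent is at most
\[
\frac{|t|}{1+|t|}\cdot\frac{\Vert\xi\Vert^2+\Vert\xi'\Vert^2}2\leq B\sum_\cC w_\cC\leq B\Big(n\sum_\cC w_\cC^2\Big)^{1/2},
\]
which is again at most $Cnt^2$ on $\Omega_\bn$. Consequently, there is a constant $C_2$ such that
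\begin{equation}\label{phi}
\Phi(t)\leq(1-t^2)^{-C_2n}\qquad\text{on }\Omega_\bn,\text{ for all }|t|<1 .
\end{equation}

\noindent$\bullet$ Proof of (i) and (ii).

\medskip
\noindent If $\beta$ is uniform on the sphere, $\tau^2$ has the beta law with parameters $1/2$ and $(d-1)/2$. By Stirling's formula, uniformly in $0\leq x\leq d/4$,
\begin{equation}\label{beta}
\E(1-\tau^2)^{-x}=(1+o(1))\Big(1-\frac{2x}d\Big)^{-1/2},\qquad\E\,\tau^2(1-\tau^2)^{-x}=O(1/d).
\end{equation}
By (\ref{h1}) and (\ref{phi}), the total variation distance is at most
\[
\PP(\Omega_\bn^c)+\big(\E(1-\tau^2)^{-C_2n}-1\big)^{1/2},
\]
which tends to $0$ if $n/d\to0$. If $C_2n\leq d/4$, then (\ref{h2}), (\ref{phi}) and (\ref{beta}) give
\[
\E(\beta^T\widetilde\beta)^2\leq\PP(\Omega_\bn^c)+O(d^{-1/2}).
\]

\noindent$\bullet$ Proof of (iii).

\medskip
\noindent For $1\leq m\leq n$, take $t^2=m/(4n)$ in (\ref{phi}). This gives $\pi_m\leq(Cn/m)^{m/2}$ on $\Omega_\bn$.

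For the sparse prior, $s\tau$ is a sum of independent fair signs whose number is hypergeometric. By Hoeffding's comparison with the binomial law of parameters $s$ and $s/d$, we have for $|x|\leq1$
\[
\E e^{xs\tau}\leq\exp\big(s^2(\cosh x-1)/d\big)\leq\exp(s^2x^2/d).
\]
Taking $x=\min(1,\sqrt{md}/s)$, we obtain
\[
\E|\tau|^m\leq\frac{2\,m!\,e^m}{(xs)^m}\leq\Big(C\max\big(m/s,\sqrt{m/d}\big)\Big)^m .
\]
Thus, on $\Omega_\bn$,
\[
\sum_{m=1}^D\pi_m\E\tau^m\leq\sum_{m\geq1}\Big(Cn\max\big(D/s^2,1/d\big)\Big)^{m/2}=:\delta_\bn^2\to0 .
\]
We may assume that $\E_QF=0$. By (\ref{h1}),
\[
|\E_P(F\mathbf 1_{\Omega_\bn})-\E_Q(F\mathbf 1_{\Omega_\bn})|\leq\delta_\bn\sqrt{\operatorname{Var}_QF}.
\]
Under either law, $|\E(F\mathbf 1_{\Omega_\bn})-\PP(\Omega_\bn)\E F|\leq(\PP(\Omega_\bn^c)\operatorname{Var}F)^{1/2}$. Since $\PP(\Omega_\bn)\to1$, the result follows.\cqfd

\subsection{Proof of Theorem 3.3}

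We keep the notation $n$ and $R$, and apply Lemma \ref{hermite} conditionally on $(Z,Y)$, with $\xi=R^{-1/2}(Z_\bi)_{\bi\in\In}$. Unconditionally $\xi$ is standard normal, so $\E\pi_m=\binom{n+m-1}m$. By (\ref{h1}) and Jensen's inequality, the square of the total variation distance is at most
\[
\sum_{m\geq1}\binom{n+m-1}m\E\tau^m=\E(1-\tau)^{-n}-1 .
\]
We have $(1-\tau)^{-n}\leq e^{n\tau}(1-\tau^2)^{-n}$ and $\E e^{x\tau}\leq e^{x^2/(2d)}$. The Cauchy--Schwarz inequality gives
\[
\E(1-\tau)^{-n}\leq e^{n^2/d}\big(\E(1-\tau^2)^{-2n}\big)^{1/2}.
\]
By (\ref{beta}), the right side tends to $1$ when $n/\sqrt d\to0$.\cqfd

\end{document}
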